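\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,times,a4wide}

\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cD}{{\cal D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newenvironment{pf}{\noindent Proof:}{\ $\Box$\par\vspace{0.3cm}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\title{A sharp strong law for the values of Fourier sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We average a test function $f$ over the values of the Fourier sum
$\frac{1}{\sqrt n}\sum_{j=1}^n A_je^{-2\pi ij\nu}$, with $\nu$ running through an interval of length $1$. The coefficients are real and i.i.d., with mean zero, variance one and a density bounded by $Ce^{-c|x|}$. The average converges in probability to the mean of $f$ under the standard complex Gaussian whenever $f$ is integrable for this distribution. We show that it converges almost surely if $|f|^{3/2}\log^{1/4}(2+|f|)$ is integrable, and we construct smooth counterexamples for every weaker moment condition, including $L^{3/2}$. For Gaussian coefficients and averages over the discrete Fourier frequencies, the exact moment condition is square integrability instead.
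\end{abstract}

Kolmogorov's strong law of large numbers states that for i.i.d.~random variables $Y_1,Y_2,\dots$ the averages
\[
\frac1n\sum_{j=1}^n f(Y_j)
\]
converge almost surely whenever $f(Y_1)$ is integrable. If a fresh sample is drawn for every $n$, integrability still gives convergence in probability. Almost sure convergence, however, then holds exactly when $f(Y_1)$ is square integrable, by the theorems of Hsu and Robbins \cite{HR} and Erd\H{o}s \cite{Erdos}. Here we determine the corresponding condition when the sample is replaced with the continuum of values of a random Fourier sum. It lies strictly between these two.

Let $A_1,A_2,\dots$ be real i.i.d.~variables with mean zero and variance one, and set
\[
\hat A^n_\nu:=\frac1{\sqrt n}\sum_{j=1}^nA_je^{-2\pi ij\nu},\qquad
P_nf:=\int_{-1/2}^{1/2}f(\hat A^n_\nu)\,d\nu .
\]
Thus $P_n$ is a random probability measure on $\C$. Let $G$ be the distribution with density $e^{-|z|^2}/\pi$, and write $Gf:=\int f\,dG$.

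The question comes from Janzing, Shajarisales and Besserve \cite{JSB}, who compare the values at different frequencies with an i.i.d.~sample from $G$. Their theorem asserts that $d(P_n,G)\to0$ in probability for every `well-behaved' pseudometric $d$, that is, one in which empirical distributions converge uniformly over all underlying laws. An example is $d(P,Q)=|Pf-Qf|$ for a bounded Borel function $f$. The comparison with a sample suggests two improvements: unbounded test functions, and almost sure convergence. We will see that each is possible separately, and find how far they can be combined.

Almost sure limit theorems for the values of random trigonometric sums go back to Salem and Zygmund \cite{SZ}. For real-valued sums, Angst and Poly proved almost sure convergence in total variation \cite[Theorem~5]{AP1}, which covers all bounded test functions. For Gaussian coefficients they also found the limit law of the fluctuations for square integrable test functions \cite[Theorem~1]{AP2}. The particular unbounded function $\log|z|$ has been studied in connection with the zeros of random polynomials \cite{Yakir,Kawada}. At discrete frequencies, almost sure convergence of empirical distributions is proved in \cite{BB}, and central limit theorems for unbounded functionals in \cite{FMS}. We know of no earlier sharp integrability condition for almost sure convergence over the continuum of frequencies.

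Note that $P_n$ lives on a curve, so it never approaches $G$ in total variation, and Borel test functions require some smoothness of the coefficient law. For $A_j=\pm1$, the countably many possible curves form a set $E$ with $G(E)=0$ and $P_n(E)=1$ for all $n$. (Read literally, the theorem in \cite{JSB} therefore also needs an additional hypothesis. We do not use it.) We assume throughout that
\begin{equation}\label{eq:H}
A_j\text{ has a density bounded by }Ce^{-c|x|}\text{ for some }C,c>0 .
\end{equation}
This includes Gaussian and uniform coefficients.

\begin{Definition}[sufficient moment condition]
A non-decreasing function $\Phi:[0,\infty)\to[0,\infty)$ is called `sufficient' for a sequence $(Q_n)$ of random probability measures on $\C$ if $Q_nf\to Gf$ almost surely for each $G$-integrable Borel function $f$ with $\int\Phi(|f|)\,dG<\infty$.
\end{Definition}

Our main result identifies the critical function as
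\[
\Phi_0(x):=x^{3/2}\log^{1/4}(2+x).
\]

\begin{Theorem}\label{thm:main}
Let the $A_j$ be i.i.d.~with mean zero and variance one, and assume \eqref{eq:H}.
\begin{enumerate}
\item[(a)] For each $G$-integrable Borel function $f$ we have $P_nf\to Gf$ in probability.
\item[(b)] The convergence is almost sure if $\int|f(z)|^{3/2}(1+|z|)^{1/2}\,dG(z)<\infty$. This holds, in particular, if $\int\Phi_0(|f|)\,dG<\infty$.
\item[(c)] Let $\Phi:[0,\infty)\to[0,\infty)$ be non-decreasing with $\liminf_{x\to\infty}\Phi(x)/\Phi_0(x)=0$. Then there is a $C^\infty$ function $f\ge0$ with $Gf<\infty$ and $\int\Phi(f)\,dG<\infty$ such that
\[
\limsup_{n\to\infty}P_nf=\infty\qquad\text{almost surely.}
\]
\end{enumerate}
Hence $\Phi$ is sufficient for $(P_n)$ if and only if $\liminf_{x\to\infty}\Phi(x)/\Phi_0(x)>0$. In particular, $x^p$ is sufficient if and only if $p>3/2$.
\end{Theorem}

Ref.~\cite{JSB} contrasts the continuum with the discrete frequencies, at which Gaussian coefficients give exactly independent values. The two settings do have different thresholds:

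\begin{Theorem}\label{thm:grid}
Let the $A_j$ be independent standard Gaussians, and let $\tilde P_n$ be the empirical distribution of the values $\hat A^n_{l/n}$ with $0<l<n/2$. Then $\Phi$ is sufficient for $(\tilde P_n)$ if and only if $\liminf_{x\to\infty}\Phi(x)/x^2>0$.
\end{Theorem}

The counterexample in Theorem~\ref{thm:main} is built from tiny rectangles at distance about $\sqrt{\log N}$ from the origin, of Gaussian measure about $\sqrt{\log N}/N^3$. With probability bounded away from zero, one of the measures $P_N,\dots,P_{2N}$ gives such a rectangle a mass of order $\sqrt{\log N}/N^2$. A function of height $h=N^2/\sqrt{\log N}$ on the rectangle thus disturbs the average, and $\Phi_0(h)$ is of order $N^3/\sqrt{\log N}$. To show that no function does worse, we treat rare large contributions separately and bound the rest by moments, as in \cite{Erdos}. The critical moment is the third. We reduce it to the $L^{3/2}\to L^3$ inequality for convolution with a parabola.

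\vspace{0.3cm}
We first fix notation. The number $N$ always runs through the sufficiently large powers of two, and
\[
N\le n\le 2N,\qquad L:=\log N,\qquad\rho:=\sqrt L,\qquad\lambda_j:=j/N .
\]
The positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on the law of $A_1$. We identify $\C$ with $\R^2$, write $dz$ for Lebesgue measure, and rescale the frequency by setting
\[
X_n(t):=\frac1{\sqrt n}\sum_{j=1}^nA_je^{i\lambda_jt}.
\]
Then
\begin{equation}\label{eq:Pn}
P_nf=\frac1{2\pi N}\int_0^{\pi N}\Big[f(X_n(t))+f\big(\overline{X_n(t)}\big)\Big]dt .
\end{equation}
Since $X_n$ is real at both endpoints, we split $[0,\pi N]$ into $T:=[L,\pi N-L]$ and the remainder $T'$. With $r(t):=\frac1n\sum_{j\le n}e^{i\lambda_jt}$ we have
\[
\Exp\big[X_n(t)\overline{X_n(t')}\big]=r(t-t'),\qquad \Exp[X_n(t)X_n(t')]=r(t+t').
\]
Summation by parts yields
\begin{equation}\label{eq:r}
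|r^{(l)}(t)|\le\frac{C}{1+{\rm dist}(t,2\pi N\Z)}\qquad(0\le l\le4).
\end{equation}
The number $\alpha:=r'(0)$ is purely imaginary, $\beta:=r''(0)/2$ is real, and both have modulus in $[1/6,2]$. The first step is to control the covariances at nearby frequencies.

\begin{Lemma}[covariance matrices]\label{lem:gram}
Let $t_1,\dots,t_k\in[0,\pi N]$ be distinct, $k\le3$, and set
\[
\Gamma:=(r(t_a-t_b))_{a,b},\qquad\Delta:=\prod_{a<b}\min(1,|t_a-t_b|).
\]
Then $\det\Gamma\ge c\Delta^2$. Moreover,
\begin{gather}
c\min(1,s^2)\le1-|r(s)|^2\le2\min(1,s^2)\qquad(|s|\le\pi N),\label{eq:two}\\
{\bf z}^*\Gamma^{-1}{\bf z}\ge\sum_a\frac{|z_a|^2}{\sum_b|r(t_a-t_b)|}\qquad({\bf z}\in\C^k).\label{eq:dom}
\end{gather}
\end{Lemma}

\begin{pf}
$\Gamma$ is the Gram matrix of the unit vectors $e_{t_a}$, where $e_t:=n^{-1/2}(e^{i\lambda_jt})_{j\le n}$. For $x\in\C^n$ put $\phi_x(t):=n^{-1/2}\sum_jx_je^{i\lambda_jt}$. By Gram--Schmidt and induction on $k$, it suffices to find $x$ with $|x|\le C$ such that $\phi_x$ vanishes at $t_1,\dots,t_{k-1}$ and $|\phi_x(t_k)|\ge c\prod_{a<k}\min(1,|t_k-t_a|)$. Take
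\[
\phi_x(t)=\frac1N\sum_{1\le j\le N/3}e^{i\lambda_j(t-t_k)}\prod_{a<k}\big(e^{im_a(t-t_a)/N}-1\big),\qquad
m_a:=\Big\lfloor N\min\Big(\frac13,\frac\pi{|t_k-t_a|}\Big)\Big\rfloor .
\]
This works because the angle $m_a|t_k-t_a|/N$ lies between $\min(1,|t_k-t_a|)/6$ and $\pi$.

The case $k=2$ is the lower bound in \eqref{eq:two}. The upper bound follows from $1-|r(s)|^2=n^{-2}\sum_{j,j'}(1-\cos((\lambda_j-\lambda_{j'})s))$. Finally, ${\rm diag}(\sum_b|\Gamma_{ab}|)-\Gamma$ is diagonally dominant and hence positive semidefinite. Inverting gives \eqref{eq:dom}.
\end{pf}

To pass from covariances to densities we use a theorem of Rudelson and Vershynin \cite[Theorem~1.1]{RV}: if a random vector has independent coordinates with densities bounded by $D$, then its orthogonal projection onto any $d$-dimensional subspace has a density bounded by $(CD)^d$, with $C$ absolute. We combine it with Cram\'er's exponential tilting.

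\begin{Lemma}[upper bounds for densities]\label{lem:dens}
(i) Let $V=\sum_jA_jx_j$ be a finite sum with $x_j\in\R^d$ and invertible covariance matrix $\Sigma$. For almost every $w$, the density of $V$ at $w$ is at most
\[
C^d(\det\Sigma)^{-1/2}\exp\Big(-\zeta\cdot w+\tfrac12\zeta\cdot\Sigma\zeta+C\sum_j|\zeta\cdot x_j|^3\Big)
\]
for all $\zeta\in\R^d$ with $\max_j|\zeta\cdot x_j|\le c$.

(ii) Fix $\Lambda\ge1$. Let $W=\sum_{j\le2N}A_jx_j$, where $x_j\in\C^d$ has entries of modulus at most $\Lambda/\sqrt N$ and $d\le2L$. Assume that $H:=\Exp[WW^*]$ has eigenvalues in $[1/\Lambda,\Lambda]$ and that $\Exp[WW^T]$ has operator norm at most $\Lambda/L$. For large $N$ and almost every $w$ with $|w|^2\le\Lambda dL$, the density of $W$ is at most $C_\Lambda^d\exp(-w^*H^{-1}w)$.
\end{Lemma}

\begin{pf}
(i) Multiply the density of $A_j$ by $e^{\tau_jx}/\Exp[e^{\tau_jA_j}]$, where $\tau_j:=\zeta\cdot x_j$. By \eqref{eq:H}, the tilted densities are uniformly bounded and $\log\Exp[e^{\tau_jA_j}]=\tau_j^2/2+O(|\tau_j|^3)$. The matrix with columns $\Sigma^{-1/2}x_j$ has orthonormal rows, so \cite{RV} bounds the tilted density of $V$ by $C^d(\det\Sigma)^{-1/2}$. Undoing the tilt proves the bound for each $\zeta$. By continuity, a countable dense set of $\zeta$ suffices.

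(ii) For $\zeta\in\C^d$, the variance of $\re(\zeta^*W)$ is $\frac12\zeta^*H\zeta+O(|\zeta|^2/L)$, with constants now depending on $\Lambda$. In particular, the real covariance matrix is bounded below. Apply (i) in $\R^{2d}$ with $\zeta=2H^{-1}w$. Then $|\tau_j|=O(d\rho/\sqrt N)$, the cubic term is $o(1)$, and the exponent is $-w^*H^{-1}w+O(d)$.
\end{pf}

The next lemma allows us to stay in the range where (ii) applies.

\begin{Lemma}[maximal inequality]\label{lem:max}
Let $0\le n_0<n_0+m\le3N$, let $l\le2$, and let $I$ be an interval of length one. Then
\[
\xi:=\frac1{\sqrt m}\max_{n_0\le n'\le n_0+m}\ \sup_{t\in I}\Big|\sum_{n_0<j\le n'}A_j\lambda_j^le^{i\lambda_jt}\Big|
\]
satisfies $\Exp[e^{y\xi}]\le Ce^{Cy^2}$ for $0\le y\le c\sqrt m$. There is a constant $K\ge2$ such that the event
\[
\Omega_N:=\big\{|X_n|,|X_n'|,|X_n''|\le K\rho\text{ on }[0,\pi N]\text{ and }|X_n|\le\rho/4\text{ on }T',\text{ for all }n\in[N,2N]\big\}
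\]
has probability at least $1-N^{-c}$.
\end{Lemma}

\begin{pf}
Let $M_l(t)$ be the same maximum at a fixed $t$, for $l\le3$. Doob's inequality, applied to exponentials of the real and imaginary parts, gives $\Exp[e^{yM_l(t)}]\le Ce^{Cy^2}$. Since $\xi\le\int_I(M_l+M_{l+1})\,dt$, Jensen's inequality proves the first claim. For $n_0=0$ and $m=2N$ it yields $\Prob\{\xi>x\}\le Ce^{-cx^2}$ for $0\le x\le L$. Now cover $[0,\pi N]$ by $O(N)$ unit intervals and $T'$ by $O(L)$ unit intervals.
\end{pf}

Since $N$ is dyadic, $\Omega_N$ almost surely holds for all large $N$. We also record two bounds on the density $p_{n,t}$ of $X_n(t)$:
\begin{equation}\label{eq:one}
p_{n,t}(z)\le Ce^{-|z|^2}\quad(t\in T,\ |z|\le K\rho),\qquad
p_{n,t}(z)\le\frac C{\min(1,t,\pi N-t)}\quad(0<t<\pi N).
\end{equation}
The first is Lemma~\ref{lem:dens}(ii). The second is Lemma~\ref{lem:dens}(i) with $\zeta=0$, together with $\det\Sigma=(1-|r(2t)|^2)/4$ and \eqref{eq:two}.

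We can now show that values of $f$ below $N^{9/10}$ require only integrability.

\begin{Lemma}[moderate values]\label{lem:moderate}
For each $G$-integrable $f\ge0$, almost surely
\[
\limsup_{N\to\infty}\ \max_{N\le n\le2N}\frac1N\int_0^{\pi N}\min\big(f(X_n(t)),N^{9/10}\big)\,dt\le C\,Gf .
\]
\end{Lemma}

\begin{pf}
The contribution of $T'$ is at most $2LN^{-1/10}$. On $T$ we may use $h:=\min(f,N^{9/10})\one_{|z|\le K\rho}$. Put $q:=\lceil L\rceil$ and $D:=N^{1/20}$. Consider $d\le q$ points of $T$ with mutual distances at least $D$. By \eqref{eq:r}, the values of $X_n$ at these points satisfy the hypotheses of Lemma~\ref{lem:dens}(ii), with $H$ within $O(q/D)$ of the identity. Their joint density is thus at most $C^de^{-|w|^2}$ when all coordinates have modulus at most $K\rho$.

Expand the $q$th power of the integral. In each $q$-tuple of points choose a maximal $D$-separated subfamily. Every other point lies in a set of length at most $2qD$ determined by this subfamily, and there we bound $h$ by $N^{9/10}$. Hence
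\[
\Exp\Big[\Big(\frac1N\int_Th(X_n(t))\,dt\Big)^q\Big]\le\sum_d\binom qd(C\,Gf)^d(2qN^{-1/20})^{q-d}\le(C\,Gf+2qN^{-1/20})^q .
\]
The average therefore exceeds $e^2(C\,Gf+2qN^{-1/20})$ with probability at most $N^{-2}$. This is summable over $n$ and $N$.
\end{pf}

Large values of $f$ have to be localized. For each integer $k\ge1$, cut the annulus $\{k-1\le|z|^2<k\}$ into $\lceil\sqrt k\rceil$ congruent sectors, which we call \emph{cells of level $k$}. Cells have bounded diameter, and a unit square meets a bounded number of cells of each level.

\begin{Lemma}[visiting a cell]\label{lem:hit}
Let $S$ be a cell of level $k\ge L/2$. The probability that $\Omega_N$ holds and $X_n(t)\in S$ for some $n\in[N,2N]$ and $t\in T$ is at most $CNLe^{-k}$.
\end{Lemma}

\begin{pf}
We may assume $k\le K^2L+1$. Put $m:=\lceil N/L\rceil$ and cover the pairs $(n,t)$ by $O(NL\rho)$ boxes $[n_0,n_0+m]\times[t_0,t_0+1/\rho]$ with $n_0\in[N,2N]$ and $t_0\in T$. For one box, set
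\[
W:=X_{n_0}(t_0),\qquad U:=X_{n_0}'(t_0)-\alpha W,
\]
with $\alpha$ taken for $n_0$. The matrix $H$ of $(W,U)$ is diagonal, with entries $1$ and $(n_0^2-1)/(12N^2)$. By Lemma~\ref{lem:dens}(ii), the joint density is at most $Ce^{-|w|^2-c|u|^2}$ in the range allowed by $\Omega_N$.

Let $\xi$ be as in Lemma~\ref{lem:max}, with $l=0$ and $I=[t_0,t_0+1]$. It is independent of $(W,U)$. With $\eta:=1+|U|+\xi$, Taylor's formula shows on $\Omega_N$ that throughout the box
\[
X_n(t_0+s)=(1+\alpha s)W+O(\eta/\rho).
\]
Here $|1+\alpha s|=1+O(1/L)$ because $\alpha$ is imaginary. A visit to $S$ thus forces $|W|^2\ge k-C\eta$ and ${\rm dist}(W,S)\le C\eta$. The second condition confines $\arg W$ to an arc of length $C\eta/\rho$. Integrating first over $W$ in polar coordinates gives $C\eta e^{C\eta}e^{-k}/\rho$. Integrating then over $U$ and $\xi$ gives $Ce^{-k}/\rho$ for each box.
\end{pf}

For the third moment we need the joint density at three frequencies that may be arbitrarily close. We use divided differences, a standard device in the study of zeros of Gaussian processes.

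\begin{Lemma}[three frequencies]\label{lem:three}
Let $t_1<t_2<t_3$ lie in $T$ and put $\delta:=t_3-t_1$. For every Borel function $h\ge0$ on $\C^3$,
\begin{equation}\label{eq:three}
\Exp\big[\one_{\Omega_N}h(X_n(t_1),X_n(t_2),X_n(t_3))\big]\le C\Delta^{-2}\int h({\bf z})\,e^{-{\bf z}^*\Gamma^{-1}{\bf z}}\,d{\bf z},
\end{equation}
and
\begin{equation}\label{eq:gain}
{\bf z}^*\Gamma^{-1}{\bf z}\ge\big(\tfrac13+c\min(1,\delta^2)\big)|{\bf z}|^2 .
\end{equation}
If $\delta\le1$ and $p(s)=z+us+vs^2$ is the polynomial with $p(t_a-t_1)=z_a$ for $a=1,2,3$, then
\begin{equation}\label{eq:theta}
{\bf z}^*\Gamma^{-1}{\bf z}\ge\tfrac13|{\bf z}|^2+c\,\Theta^2,\qquad
\Theta:=\max\big(|u-\alpha z|,\,|v-\beta z|,\,\delta|z|\big).
\end{equation}
\end{Lemma}

\begin{pf}
Split the three points into clusters at gaps larger than one. Within each cluster replace the values of $X_n$ with their successive Newton divided differences. This is a triangular linear map $M$ with $(2\Delta)^{-1}\le|\det M|\le\Delta^{-1}$. Each coordinate of the resulting vector $W$ is an average of $X_n$, $X_n'$ or $X_n''/2$ over points of $T$. Hence its coefficients are $O(N^{-1/2})$, the matrix $H=M\Gamma M^*$ is bounded, $\Exp[WW^T]=O(1/L)$ by \eqref{eq:r}, and $|W|\le C\rho$ on $\Omega_N$. Lemma~\ref{lem:gram} gives $\det H\ge c$. Lemma~\ref{lem:dens}(ii) therefore applies and yields \eqref{eq:three}.

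Each point is at distance at least $\delta/2$ from one of the others. Thus \eqref{eq:gain} follows from \eqref{eq:two} and \eqref{eq:dom}.

Now let $\delta\le1$ and $D:={\bf z}^*\Gamma^{-1}{\bf z}-|{\bf z}|^2/3$. By \eqref{eq:gain}, $\delta|z|\le C\sqrt D$. Let $x\in\C^n$ be the shortest vector with $\phi_x(t_a)=z_a$ for all $a$, so that $|x|^2={\bf z}^*\Gamma^{-1}{\bf z}$. Since $|z_a|\le|x|$, the vector $x':=x-z\,\overline{e_{t_1}}$ satisfies $|x'|^2=|x|^2-|z|^2\le3D$. We have
\[
\phi_x(t_1+s)=z\,r(s)+\phi_{x'}(t_1+s).
\]
The quadratic interpolant of $r$ has linear coefficient $\alpha+O(\delta)$ and quadratic coefficient $\beta+O(\delta)$. The first two derivatives of $\phi_{x'}$ are $O(\sqrt D)$, and so are the corresponding coefficients of its interpolant. Hence $\Theta\le C\sqrt D$.
\end{pf}

Write $\|\cdot\|$ for the $L^{3/2}$ norm with respect to Lebesgue measure. We use the classical inequality that $F\mapsto\int_\R F(\,\cdot+(s,s^2))\,ds$ is bounded from $L^{3/2}(\R^2)$ to $L^3(\R^2)$ \cite{Littman,Oberlin}. With $u\times v:=\im(\bar uv)$, a linear change of variables turns it into
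\begin{equation}\label{eq:parabola}
\int_\C\Big(\int_\R F(z+us+vs^2)\,ds\Big)^3dz\le\frac{C\|F\|^3}{|u\times v|}\qquad(F\ge0).
\end{equation}
Combining it with Lemma~\ref{lem:three} gives the main estimate.

\begin{Lemma}[third moment]\label{lem:third}
Let $g$ be a Borel function with values in $\{0\}\cup[N^{9/10},N^3]$ that vanishes for $|z|>K\rho$. Assume $\int g^{3/2}\,dG\le1$ and $\int g^{3/2}\,dz\le NL^3$. Then
\[
\Exp\Big[\one_{\Omega_N}\Big(\int_Tg(X_n(t))\,dt\Big)^3\Big]\le\frac{CN}\rho\sum_B\Big(\int_Bg^{3/2}e^{-|z|^2/2}\,dz\Big)^2+N^{2-c},
\]
where $B$ runs through the squares of the unit grid.
\end{Lemma}

\begin{pf}
Put $g_a:=ge^{-a|z|^2}$. H\"older's inequality and the lower bound on the non-zero values of $g$ give
\begin{equation}\label{eq:norms}
\|g_a\|\le N^{2/3-a+o(1)}\quad(0\le a\le2/3),\qquad\int g_1\,dz\le\pi N^{-9/20}.
\end{equation}
We expand the cube as six times an integral over $t_1<t_2<t_3$ and apply \eqref{eq:three}.

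\emph{Triples with $\delta>1$.} Assume $t_2-t_1\le t_3-t_2$, the other case being symmetric, and put $s:=\min(1,t_2-t_1)$. Then $\Delta\ge s/2$, and $|X_n(t_1)-X_n(t_2)|\le2K\rho s$ on $\Omega_N$. Suppose that
\[
{\bf z}^*\Gamma^{-1}{\bf z}\ge a(|z_1|^2+|z_2|^2)+a'|z_3|^2-C\qquad\text{for }|z_1|,|z_2|,|z_3|\le K\rho .
\]
Young's convolution inequality, with all three exponents equal to $3/2$, then bounds the expectation for this triple by
\[
Cs^{-2}(\rho s)^{4/3}\,\|g_a\|^2\int g_{a'}\,dz .
\]
The singularity $s^{-2/3}$ is integrable.

If both gaps are at most $L$, \eqref{eq:gain} allows $a=a'=1/3+c$. Since $\int g_a\,dz\le C\rho^{2/3}\|g_a\|$, these triples contribute at most $N^{1+o(1)}N^{1-3c}$. If only the second gap exceeds $L$, \eqref{eq:r} and \eqref{eq:dom} allow $a=1/2$ and $a'=1$. The contribution is at most $N^{2+o(1)}N^{1/3-9/20}$. If both gaps exceed $L$, we have $\Delta=1$ and may take $a=a'=1$. Using \eqref{eq:three} directly, the contribution is at most $CN^3(\int g_1\,dz)^3\le CN^{33/20}$. All three are at most $N^{2-c}$.

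\emph{Triples with $\delta\le1$.} Put $F:=g_{1/3}$. We change variables from ${\bf z}$ to the coefficients of $p(s)=z+us+vs^2$ and write $dp:=dz\,du\,dv$. The real Jacobian is $\Delta^2$, which cancels the factor in \eqref{eq:three}. On $\Omega_N$ the coefficients are $O(\rho)$. By \eqref{eq:theta}, the contribution is at most $CN$ times
\begin{equation}\label{eq:diag}
\int_{|z|,|u|,|v|\le C\rho}\ \iint_{0<s<\delta\le1}F(p(0))F(p(s))F(p(\delta))\,e^{-c\Theta^2}\,ds\,d\delta\,dp .
\end{equation}
The shifts $p\mapsto p(\,\cdot-\sigma)$ preserve $dp$. For a compact set $\cD$ of polynomials, let $\cD^+$ be the union of its shifts with $0\le\sigma\le\tau$. Averaging over these shifts shows that for every $F_0\ge0$
\begin{equation}\label{eq:shift}
\int_\cD F_0(p(0))\Big(\int_0^\tau F(p(s))\,ds\Big)^2dp\le\frac1\tau\int_{\cD^+}\Big(\int_0^{2\tau}F_0(p(s))\,ds\Big)\Big(\int_0^{2\tau}F(p(s))\,ds\Big)^2dp .
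\end{equation}

Fix a small constant $c_1$ and an integer $1\le m\le c_1\rho$. Consider the part of \eqref{eq:diag} where $|z|\ge\rho/2$ and $m-1\le\Theta<m$. There $\delta\le\tau:=2m/\rho$. We apply \eqref{eq:shift} with $F_0=F$ and
\[
\cD:=\{\rho/2\le|z|\le C\rho,\ |u-\alpha z|\le m,\ |v-\beta z|\le m\}.
\]
The shifts change the coefficients by $O(m)$. Since $|\alpha z\times\beta z|=|\alpha\beta||z|^2$ and $c_1$ is small, on $\cD^+$ we have
\[
|u-\alpha z|+|v-\beta z|\le Cm,\qquad|u\times v|\ge c\rho^2,\qquad|p(s)-z|\le Cm\quad(0\le s\le2\tau).
\]
For $z$ in a unit square $B$, the pair $(u,v)$ thus ranges over a set of measure $O(m^4)$, and $F$ is only evaluated in a union $B'$ of $O(m^2)$ nearby squares. By \eqref{eq:parabola} and Cauchy--Schwarz, this part of \eqref{eq:diag} is at most
\[
Ce^{-c(m-1)^2}\,\frac{m^4}{\tau\rho^2}\sum_B\Big(\int_{B'}F^{3/2}\,dz\Big)^2\le Ce^{-c(m-1)^2}\,\frac{m^7}\rho\sum_B\Big(\int_BF^{3/2}\,dz\Big)^2 .
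\]
Summing over $m$ gives the main term of the lemma.

In the remaining part of \eqref{eq:diag} we have $|z|<\rho/2$ or $e^{-c\Theta^2}\le N^{-c}$. We apply \eqref{eq:shift} with $\tau=1$ and $F_0:=(N^{-c}+\one_{|z|<\rho/2})F$. Since $\int_{|z|<\rho/2}F^{3/2}\,dz\le\pi N^{1/8}$, \eqref{eq:norms} gives $\|F_0\|\|F\|^2\le N^{1-c}$. The pairs with $|u|,|v|\le C\rho$ and $|u\times v|\le y$ have measure at most $CLy$. Those with $|u\times v|\le N^{-10}$ thus contribute at most $N^{-1+o(1)}$, because $F\le N^3$. By H\"older's inequality and \eqref{eq:parabola}, the others contribute at most $CL^2\|F_0\|\|F\|^2$. After multiplication by $CN$, both terms are at most $N^{2-c}$.
\end{pf}

We now construct the building block of the counterexample. Put
\[
b:=\sqrt{\log(NL)},\qquad\eps:=L/N,\qquad J:=[\pi N/3,2\pi N/3],\qquad S_0:=[b,b+1/\rho]\times[-1,1].
\]
For $w\in S_0$ let $R_w:=w+[-\eps/\rho,\eps/\rho]\times[-\eps,\eps]$, and let $2R_w$, $3R_w$ be its dilates about $w$. On $3R_w$ we have $|z|^2=b^2+O(1)$, so
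\begin{equation}\label{eq:cost}
G(3R_w)\le\frac{C\eps^2}{\rho NL}=\frac{C\rho}{N^3}.
\end{equation}
We count the nearly vertical passages through $R_w$ by
\[
Z_N(w):=\frac\rho\eps\sum_{\substack{N\le n\le2N\\ n\text{ even}}}\int_J\one\big\{X_n(t)\in R_w,\ |\re X_n'(t)|\le1\big\}\,dt .
\]
If the indicator equals one and $\Omega_N$ holds, Taylor's formula gives $X_n(t+s)\in2R_w$ for $|s|\le\eps/(K\rho)$. Hence
\begin{equation}\label{eq:mass}
\max_{N\le n\le2N}P_n(2R_w)\ge c\rho/N^2\qquad\text{on }\Omega_N\cap\{Z_N(w)>0\}.
\end{equation}

\begin{Lemma}[passages through a small rectangle]\label{lem:pass}
(i) Let $w$ be uniform on $S_0$ and independent of the coefficients. For any fixed values of $A_1,\dots,A_M$,
\[
\liminf_{N\to\infty}\Exp[Z_N(w)\,|\,A_1,\dots,A_M]\ge c,
\]
where $c$ depends neither on $M$ nor on these values.

(ii) For every $w\in S_0$ we have $\Exp[Z_N(w)^2]\le C$.
\end{Lemma}

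\begin{pf}
(i) For $t\in J$ let $V:=(\re X_n(t),\im X_n(t),\re X_n'(t))$. By \eqref{eq:r}, its covariance matrix is
\[
\frac12\begin{pmatrix}1&0&0\\0&1&-|\alpha|\\0&-|\alpha|&2|\beta|\end{pmatrix}+O(1/N).
\]
It is uniformly positive definite since $2|\beta|-|\alpha|^2=(n^2-1)/(12N^2)$. Freeze $A_1,\dots,A_M$ and tilt the other coefficients as in Lemma~\ref{lem:dens}, with $\tau_j=2bn^{-1/2}\cos(\lambda_jt)$. The mean of $V$ becomes $(b,0,0)+o(1)$, and its covariance changes by $o(1)$, uniformly in $n$ and $t$.

We use Bentkus' theorem \cite{Bentkus}: a sum of independent centered vectors $Y_j\in\R^3$ with invertible covariance $\Sigma$ differs from the corresponding Gaussian by at most $C\sum_j\Exp|\Sigma^{-1/2}Y_j|^3$ on every convex set. Here this error is $O(N^{-1/2})$. The event $V\in S_0\times[-1,1]$ thus has tilted probability at least $c/\rho$. On this event, the likelihood ratio of the original to the tilted law is
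\[
\exp\big(-2b\re X_n(t)+b^2+o(1)\big)\ge c/(NL).
\]
Each point of $S_0$ lies in $R_w$ with probability at least $\eps^2/2$. The conditional expectation is therefore at least $c\,(\rho/\eps)N^2\eps^2/(\rho NL)=c$.

(ii) Let $n\le n'$ be even and $t,t'\in J$, with $(n,t)\ne(n',t')$. Put
\[
s:=t'-t,\qquad\mu:=\frac{n'-n}N,\qquad\sigma^2:=\mu+\min(1,s^2),\qquad\gamma:=\sqrt{n/n'}\,r(s),
\]
with $r$ taken for $n$. We claim that for $|z|\le K\rho$ the density of $(X_n(t),X_{n'}(t'))$ at $(z,z')$ is at most
\begin{equation}\label{eq:pair}
C\sigma^{-2}\exp\big(-|z|^2-c|z'-\gamma z|/\sigma\big).
\end{equation}
To see this, write
\[
Y:=X_{n'}(t')-\gamma X_n(t)=\sqrt{n/n'}\,Y_1+Y_2,\qquad Y_1:=X_n(t')-r(s)X_n(t).
\]
The term $Y_2$ involves only the $A_j$ with $n<j\le n'$. Its real covariance has eigenvalues in $[c\mu,C\mu]$, because the angle between consecutive vectors $e^{i\lambda_jt'}$ lies in $[\pi/3,2\pi/3]$ and $n'-n$ is even. Further, $\Exp[Y_1\overline{X_n(t)}]=0$ and $\Exp|Y_1|^2=1-|r(s)|^2$. By \eqref{eq:r},
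\[
\Exp[Y_1X_n(t)]=O(\min(1,|s|)/N),\qquad\Exp[Y_1^2]=O(\min(1,s^2)/N),
\]
where for $|s|\le1$ we use $Y_1=\int_t^{t'}X_n'+(1-r(s))X_n(t)$. Up to $O(1/N)$, the real covariance matrix of $(X_n(t),Y/\sigma)$ is thus block diagonal. The first block is half the identity, and the second has eigenvalues in $[c,C]$. Apply Lemma~\ref{lem:dens}(i) at the point $(z,y)$ with $\zeta=(2z,cy/|y|)$. The coefficients of $Y/\sigma$ have a bounded sum of squares, so this $\zeta$ is admissible and the cubic term is bounded. This proves \eqref{eq:pair}.

We expand $\Exp[Z_N(w)^2]$ and drop the conditions on derivatives. Note that
\begin{equation}\label{eq:first}
\frac\rho\eps\sum_n\int_J\int_{R_w}e^{-|z|^2}\,dz\,dt\le C .
\end{equation}
Let $C_2$ be a large constant. By \eqref{eq:one} and \eqref{eq:first}, the pairs with $n=n'$ and $|s|\le C_2\eps/\rho$ contribute $O(1)$. For the other pairs, we bound the joint density on $R_w\times R_w$ by $\psi e^{-|z|^2}$, with $\psi$ depending only on $\mu$ and $s$. Since $R_w$ has area $4\eps^2/\rho$, it then suffices to show
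\[
\eps\sum_{n'\ge n}\int\psi\,ds\le C .
\]

For $|s|>L$, Lemma~\ref{lem:dens}(ii) applies with $H$ within $O(1/L)$ of the identity. It allows $\psi=C/(NL)$, and these pairs contribute $O(1)$.

For $|s|\le L$ we have $|1-\gamma|\ge c(\mu+\min(1,|s|))$. Indeed, $1-|\gamma|\ge c\mu$ always, $|\im\gamma|\ge c|s|$ for $|s|\le1$, and $1-|\gamma|\ge c$ for $|s|\ge1$. Moreover, $|z'-\gamma z|\ge c\rho|1-\gamma|-C\eps$ on $R_w\times R_w$. The term $C\eps$ is $O(\sigma)$ if $n'>n$, and is absorbed by the choice of $C_2$ if $n'=n$. Thus \eqref{eq:pair} allows
\[
\psi=C\sigma^{-2}\exp\big(-c\rho\,(\mu+\min(1,|s|))/\sigma\big).
\]
The contribution of $n'=n$ is at most $C\eps e^{-c\rho}(\rho/\eps+L)=o(1)$. For $n'>n$, splitting at $|s|=\sqrt\mu$ gives
\[
\int_{-L}^L\psi\,ds\le\frac{Ce^{-c\rho\sqrt\mu}}{\rho\sqrt\mu}+Ce^{-c\rho}\Big(\frac1{\sqrt\mu}+L\Big).
\]
The right hand side decreases in $\mu$, so we may replace $\eps\sum_{n'>n}$ with $L\int_0^1d\mu$. The result is $O(L/\rho^2)+o(1)=O(1)$.
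\end{pf}

We can now prove Theorem~\ref{thm:main}. First, $P_n\to G$ weakly almost surely, by the argument of Salem and Zygmund, which we recall. Let $\phi(z)=e^{i\re(\bar\zeta z)}$. Third order expansion of the characteristic function of $A_1$ and \eqref{eq:r} give $\Exp|P_n\phi-G\phi|^2=O_\zeta(n^{-1/2})$. Hence $P_n\phi\to G\phi$ almost surely along the cubes. By Parseval's identity and the strong law for $A_j^2$, the $L^2(d\nu)$ distance between $\hat A^n$ and $\hat A^{m^3}$ tends to zero for $m^3\le n<(m+1)^3$, and the $P_n$ have bounded second moments. Taking all rational $\zeta$ proves the weak convergence.

For (a) and (b) it is therefore enough to prove upper bounds of the form $C\,Gf$ for $f\ge0$, with $C$ independent of $f$. We then apply them to $|f-\phi|$, where $\phi$ is a bounded continuous approximation of $f$ in $L^1(G)$. The hypotheses are invariant under complex conjugation, so we only need to consider the first term in \eqref{eq:Pn}.

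\vspace{0.3cm}
\noindent Proof of (a): The derivatives $X_n'(0)$ and $X_n'(\pi N)$ are purely imaginary, and their imaginary parts have bounded densities by Lemma~\ref{lem:dens}(i). Let $\Omega'$ be the event that $\Omega_N$ holds and both have modulus at least $2N^{-1/4}$. Its probability tends to one. On $\Omega'$, a point $t$ at distance $s\le N^{-1/2}$ from an endpoint satisfies
\[
N^{-1/4}s\le|\im X_n(t)|\le K\rho s .
\]
For a given value of $X_n(t)$, this restricts $s$ to a range with $\int ds/s\le CL$. Also $\int_{N^{-1/2}}^Lds/\min(1,s)\le CL$. Thus \eqref{eq:one} gives
\[
\Exp\Big[\one_{\Omega'}\frac1N\int_0^{\pi N}f(X_n(t))\,dt\Big]\le C\,Gf+\frac{CL}N\int_{|z|\le\rho/4}f\,dz\le C\,Gf .
\]
Markov's inequality and the approximation above complete the proof. $\Box$

\vspace{0.3cm}
\noindent Proof of (b): The weighted integral is always finite over the set where $|f|\le e^{|z|^2/2}$. Elsewhere $|z|^2\le2\log|f|$. Hence $\int\Phi_0(|f|)\,dG<\infty$ implies the weighted condition.

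Let $f\ge0$ satisfy the weighted condition. We show $\limsup_nP_nf\le C\,Gf$ almost surely, and by homogeneity we may assume $\int f^{3/2}\,dG\le1$. Set $f_N:=f\one_{f>N^{9/10}}$. By Lemma~\ref{lem:moderate}, it suffices to prove that almost surely
\begin{equation}\label{eq:goal}
\max_{N\le n\le2N}\frac1N\int_0^{\pi N}f_N(X_n(t))\,dt\to0 .
\end{equation}

We have $\int_{|z|\le\rho/4}f_N^{5/4}\,dz\le\pi N^{1/16-9/40}\le\pi N^{-1/8}$. H\"older's inequality and \eqref{eq:one} give
\[
\sum_{n=N}^{2N}\Exp\Big[\one_{\Omega_N}\frac1N\int_{T'}f_N(X_n(t))\,dt\Big]\le C\int_0^L\Big(\frac{N^{-1/8}}{\min(1,s)}\Big)^{4/5}ds\le CLN^{-1/10}.
\]
The corresponding sum for $f\one_{f>N^3}$ on $T$ is at most $CN\int_{f>N^3}f\,dG\le CN^{-1/2}$. Both bounds are summable over $N$, so these parts tend to zero almost surely.

For a cell $S$ let $k=k(S)$ be its level and $x_S:=\int_Sf^{3/2}\,dz$. Then $x_S\le\pi e^k$, and the hypothesis gives
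\begin{equation}\label{eq:sum}
\sum_Sk^{1/4}e^{-k}x_S<\infty .
\end{equation}
At stage $N$ put $y_S:=x_S/(NL^{3/4})$. A cell that meets the disc $|z|\le K\rho$ is called heavy if $y_S>1$, and light otherwise. Heavy cells satisfy $L/2\le k\le CL$. By Lemma~\ref{lem:hit}, the probabilities that $\Omega_N$ holds and a heavy cell is visited with $t\in T$ have sum at most
\[
C\sum_N\sum_{S\text{ heavy}}NLe^{-k}\le C\sum_Ske^{-k}\sum_{N\le Cx_Sk^{-3/4}}N\le C\sum_Sk^{1/4}e^{-k}x_S<\infty .
\]
Almost surely, heavy cells therefore contribute nothing for large $N$.

What remains is the restriction $g$ of $f\one_{N^{9/10}<f\le N^3}\one_{|z|\le K\rho}$ to the light cells. There are $O(L^{3/2})$ of them, so $g$ satisfies the hypotheses of Lemma~\ref{lem:third}. For a unit square $B$, let $Y_B$ be the sum of $e^{-k}y_S^{3/2}$ over the light cells that meet $B$. Each of these has $y_S\le\min(1,(Y_Be^k)^{2/3})$, and there are boundedly many at each level. Summing two geometric series gives
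\[
\int_Bg^{3/2}e^{-|z|^2/2}\,dz\le CNL^{3/4}\sum_{k\ge1}e^{-k/2}\min\big(1,(Y_Be^k)^{2/3}\big)\le CNL^{3/4}\sqrt{Y_B}.
\]
Each cell meets boundedly many squares. Lemma~\ref{lem:third}, Markov's inequality and a union bound over $n$ now yield, for every $\eta>0$,
\[
\Prob\Big(\Omega_N\cap\Big\{\max_n\frac1N\int_Tg(X_n(t))\,dt>\eta\Big\}\Big)\le\frac C{\eta^3}\Big(\sum_{S\text{ light}}e^{-k}x_S\,L^{1/4}y_S^{1/2}+N^{-c}\Big).
\]
For a fixed cell, let $N_0$ be the first stage with $y_S\le1$. Then $\log N_0\le Ck$, and at stage $2^jN_0$ we have $y_S\le2^{-j}$ and $L\le C(k+j)$. The sum of $L^{1/4}y_S^{1/2}$ over these stages is at most $Ck^{1/4}$. By \eqref{eq:sum}, the probabilities are summable over $N$. This proves \eqref{eq:goal}. $\Box$

\vspace{0.3cm}
\noindent Proof of (c): Choose numbers $h_m\ge m^2$ with $h_m+\Phi(h_m)\le2^{-m}\Phi_0(h_m)$, and powers of two $N_m$ with
\[
mN_m^2/\rho_m\le h_m\le4mN_m^2/\rho_m,\qquad\rho_m:=\sqrt{\log N_m}.
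\]
We let $h_m$ grow so fast that the corresponding numbers $b$ increase by at least one in each step. Let the points $w_m$ be uniform on the corresponding sets $S_0$, independent of each other and of the coefficients. Write $Z^{(m)}:=Z_{N_m}(w_m)$.

Lemma~\ref{lem:pass}(i) and Fatou's lemma give
\begin{equation}\label{eq:io}
\liminf_{m\to\infty}\Exp[Z^{(m)}\one_E]\ge c\,\Prob(E)
\end{equation}
for every event $E$ that depends on finitely many of the $A_j$ and $w_j$. Every event can be approximated in probability by such events, and the $Z^{(m)}$ are bounded in $L^2$ by Lemma~\ref{lem:pass}(ii). Hence \eqref{eq:io} holds for all events. Taking $E=\{Z^{(m)}=0\text{ for all }m\ge m_0\}$ shows that almost surely $Z^{(m)}>0$ infinitely often. By Fubini's theorem we can fix a deterministic sequence $(w_m)$ for which this remains true.

Let $\chi_m$ be smooth with values in $[0,1]$, equal to one on $2R_{w_m}$ and supported in $3R_{w_m}$. These supports are disjoint and tend to infinity, so
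\[
f:=\sum_mh_m\chi_m
\]
is smooth. Since $\log(2+h_m)\le C\rho_m^2$, \eqref{eq:cost} gives
\[
\Phi_0(h_m)\,G(3R_{w_m})\le C\Big(\frac{mN_m^2}{\rho_m}\Big)^{3/2}\rho_m^{1/2}\,\frac{\rho_m}{N_m^3}=Cm^{3/2}.
\]
Therefore $\int(f+\Phi(f))\,dG\le\Phi(0)+C\sum_m2^{-m}m^{3/2}<\infty$. On the other hand, \eqref{eq:mass} shows that almost surely, for infinitely many $m$,
\[
\max_{N_m\le n\le2N_m}P_nf\ge c\,h_m\rho_m/N_m^2\ge cm .\qquad\Box
\]

\vspace{0.3cm}
\noindent Proof of Theorem~\ref{thm:grid}: For each $n$, the values $\hat A^n_{l/n}$ with $0<l<n/2$ are independent with distribution $G$. If $f\in L^2(G)$, the theorem of Hsu and Robbins \cite{HR} gives $\sum_n\Prob\{|\tilde P_nf-Gf|>\eta\}<\infty$ for every $\eta>0$. This proves sufficiency.

For the converse, let $\tilde Z_N$ count the pairs $(n,l)$ with $n\in[N,2N]$ even, $1/6\le l/n\le1/3$ and $|\hat A^n_{l/n}|\le1/N$. Its expectation is of order one. This remains true asymptotically, with the same constants, when finitely many coefficients are fixed, since the conditional Gaussian densities converge uniformly to that of $G$.

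We have $|\hat A^n_{l/n}|=|X_n(2\pi Nl/n)|$, and for fixed $n$ the points $2\pi Nl/n$ lie in $J$ and are at least $\pi$ apart. Given $(n,l)$ and $n'>n$, at most one $l'$ thus has $|s|<1$ in \eqref{eq:pair}. Consequently,
\[
\Exp[\tilde Z_N^2]\le C+CN^2\cdot N^{-4}\Big(N^2+\sum_{j=1}^N\frac Nj\Big)\le C .
\]
The argument for \eqref{eq:io} shows that along any increasing sequence $N_m$, almost surely $\tilde Z_{N_m}>0$ infinitely often.

If $\liminf_{x\to\infty}\Phi(x)/x^2=0$, choose rapidly increasing $h_m$ and $N_m$ with $h_m+\Phi(h_m)\le2^{-m}h_m^2$ and $mN_m\le h_m\le2mN_m$. Put $f:=\sup_mh_m\one_{0<|z|\le1/N_m}$. Then
\[
\int(f+\Phi(f))\,dG\le\Phi(0)+4\sum_m2^{-m}m^2<\infty .
\]
Almost surely none of the values is zero, so $\tilde Z_{N_m}>0$ implies $\tilde P_nf\ge h_m/N_m\ge m$ for some $n\in[N_m,2N_m]$. Hence $\limsup_n\tilde P_nf=\infty$ almost surely. $\Box$

\begin{thebibliography}{99}

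\bibitem{AP1} J.~Angst and G.~Poly. Variations on Salem--Zygmund results for random trigonometric polynomials: application to almost sure nodal asymptotics. \emph{Electron. J. Probab.} 26, 2021. Theorem numbers refer to arXiv:1912.09928.

\bibitem{AP2} J.~Angst and G.~Poly. Fluctuations in Salem--Zygmund almost sure central limit theorem. arXiv:2111.12571, 2021.

\bibitem{Bentkus} V.~Bentkus. A Lyapunov-type bound in $\R^d$. \emph{Theory Probab. Appl.} 49:311--323, 2005.

\bibitem{BB} B.~Bercu and W.~Bryc. Asymptotic results for empirical measures of weighted sums of independent random variables. \emph{Electron. Commun. Probab.} 12:184--199, 2007.

\bibitem{Erdos} P.~Erd\H{o}s. On a theorem of Hsu and Robbins. \emph{Ann. Math. Statist.} 20:286--291, 1949.

\bibitem{FMS} G.~Fa\"y, E.~Moulines and P.~Soulier. Nonlinear functionals of the periodogram. \emph{J. Time Ser. Anal.} 23:523--553, 2002.

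\bibitem{HR} P.~L.~Hsu and H.~Robbins. Complete convergence and the law of large numbers. \emph{Proc. Nat. Acad. Sci. USA} 33:25--31, 1947.

\bibitem{JSB} D.~Janzing, N.~Shajarisales and M.~Besserve. A central limit like theorem for Fourier sums. arXiv preprint, July 2017.

\bibitem{Kawada} S.~Kawada. Universal radial laws for random polynomials: Erd\H{o}s problem \#522 and non-universal fluctuations. arXiv:2610.11324, 2026.

\bibitem{Littman} W.~Littman. $L^p$--$L^q$ estimates for singular integral operators arising from hyperbolic equations. \emph{Proc. Sympos. Pure Math.} 23:479--481, 1973.

\bibitem{Oberlin} D.~M.~Oberlin. Convolution with affine arclength measures in the plane. \emph{Proc. Amer. Math. Soc.} 127:3591--3592, 1999.

\bibitem{RV} M.~Rudelson and R.~Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.} 2015(19):9594--9617, 2015.

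\bibitem{SZ} R.~Salem and A.~Zygmund. Some properties of trigonometric series whose terms have random signs. \emph{Acta Math.} 91:245--301, 1954.

\bibitem{Yakir} O.~Yakir. Approximately half of the roots of a random Littlewood polynomial are inside the disk. \emph{Studia Math.} 261:227--240, 2021.

\end{thebibliography}

\end{document}
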